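\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Tilt}{\mathtt{Tilt}}
\newcommand{\Tri}{\mathtt{Trisect}}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\Nc}{N_{\mathrm{cert}}}
\newcommand{\Nr}{N_{\mathrm{ran}}}

\title{Computing proximal points below the subgradient error:\\ exact convergence and near-optimal complexity}
\author{Claude}
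\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a proximal point of a $K$-Lipschitz convex function on $\R^n$ from exact function values and subgradients with error at most $\varepsilon$. Hare and Planiden gave a method that reaches the proximal point up to distance $\varepsilon/r$, where $r$ is the prox-parameter. We show that a randomized form of their tilt-correct step converges to the exact proximal point, with $\varepsilon$ fixed and two oracle calls per iteration. We then determine, up to logarithmic factors, the cost of every accuracy $s\le\theta\varepsilon/r$, for any fixed $\theta<1$. It is $n\min\{n,\varepsilon^2/(rs)^2\}$ calls for randomized methods. It is $n\min\{n,K^2/(rs)^2\}$ calls for deterministic methods, and for all methods whose output is correct with probability one. The two costs can be as far apart as $n$ and $n^2/\log n$.
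\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be convex, let $z\in\R^n$ and let $r>0$. The subject of this paper is the cost of approximating the proximal point
$$x^*=\Prox_f^r(z):=\argmin_y\left\{f(y)+\frac r2\|y-z\|^2\right\}.$$
This point was introduced by Moreau \cite{Moreau}. Its computation is the inner problem of the proximal point algorithm \cite{Rock} and of descendants such as the $\mathcal{VU}$-algorithm \cite{MS}.

It often happens that $f$ can be evaluated exactly while its subgradients are known only approximately. Hare and Planiden \cite{HP} considered an oracle that returns $f(x)$ and a vector within distance $\varepsilon$ of $\partial f(x)$. Their main results \cite[Corollary 4.5, Theorems 4.10 and 4.11]{HP} concern a bundle method with a \emph{tilt-correct} step. They state that its accumulation points lie within $\varepsilon/r$ of $x^*$, and that with a stopping tolerance $s_{\tt tol}>0$ it terminates within $s_{\tt tol}+\varepsilon/r$ of $x^*$. No bound on the number of oracle calls is stated. A residual error governed by the oracle error is typical of inexact bundle methods \cite{OSL,HSS,Hint}.

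We remove the residual error, using the same oracle. If $f$ is $K$-Lipschitz, a randomized tilt-correct step gives iterates with
\begin{equation}\label{eq:intro}
x_k\to x^*\ \text{ almost surely},\qquad \E\|x_k-x^*\|^2\le\frac{59K^2+8n\varepsilon^2}{r^2k}.
\end{equation}
Each iteration makes two oracle calls, and $\varepsilon$ need not be known.

Our main result, Theorem \ref{thm:main}, gives the number of calls that are necessary and sufficient to reach accuracy $s$. For any fixed $\theta\in(0,1)$, and up to powers of $\log(2K/(rs))$, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Accuracy}&\textbf{Randomized}&\textbf{Deterministic}\\
\hline
$\varepsilon/\theta\le rs\le\theta K$&$\min\{n,K^2/(rs)^2\}$&$\min\{n,K^2/(rs)^2\}$\\
\hline
$rs\le\theta\varepsilon$&$n\min\{n,\varepsilon^2/(rs)^2\}$&$n\min\{n,K^2/(rs)^2\}$\\
\hline
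\end{tabular}
\end{center}
The first row is the order familiar from exact subgradients \cite{NY}, and is included for comparison. The second row is the contribution. Below the radius $\varepsilon/r$, a randomized method pays as if it had function values only and the Lipschitz constant were $\varepsilon$. A deterministic method pays as if it had no subgradients at all, however small $\varepsilon/K$ may be. The same is true of any randomized method with a stopping test that is never wrong.

\begin{rem}
Near-optimal lower bounds for convex minimization from function values alone were recently proved by Kerger \cite{Kerger} and by Zhang, Zhang, Qi and Lin \cite{ZZQL}. That oracle corresponds to $\varepsilon=K$, where the two entries of the second row coincide. Subsection \ref{ssec:history} explains what we borrow from these and other works.
\end{rem}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:method} presents the algorithm, and Section \ref{sec:converge} proves \eqref{eq:intro} and the upper bounds. Section \ref{sec:lower} proves the lower bounds and the main theorem. Section \ref{sec:conc} lists what remains open.

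\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $B_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and $P_S$ for the projection onto a closed convex set $S$. Logarithms are natural unless a base is shown. The standard Gaussian measure on $\R^d$ is $\gamma_d$. For a probability measure $\mu$ on $\R^d$, let $\Lambda(\mu)$ be the minimum of $\E\|w-Z\|^2$ over all couplings of $w\sim\mu$ and $Z\sim\gamma_d$. This is the squared Wasserstein distance from $\mu$ to $\gamma_d$.

\subsection{The Oracle and the Proximal Point}

Let $0<\varepsilon\le K$. A pair $(f,\tilde g)$ is an \emph{admissible oracle} if $f:\R^n\to\R$ is convex and $K$-Lipschitz, and $\tilde g:\R^n\to\R^n$ is a Borel map with
\begin{equation}\label{eq:oracle}
\dist(\tilde g(x),\partial f(x))\le\varepsilon\quad\text{for all }x.
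\end{equation}
A call at $x$ returns $f(x)$ and $\tilde g(x)$. An algorithm knows $n,K,\varepsilon,r,z$ and a tolerance $s>0$. Its calls, its decision to stop and its output $\hat x$ are Borel functions of the earlier answers and of an independent random seed. Arithmetic is exact, and only calls are counted. We use three measures of cost, each in the worst case over admissible oracles.
\begin{itemize}
\item $\Nd$ is the least number of calls with which a deterministic algorithm ensures $\|\hat x-x^*\|\le s$.
\item $\Nc$, the \emph{certified} cost, is the infimum of the expected number of calls of randomized algorithms that ensure $\|\hat x-x^*\|\le s$ with probability one.
\item $\Nr$ is the least fixed number of calls with which a randomized algorithm ensures $\E\|\hat x-x^*\|^2\le s^2$.
\end{itemize}
Clearly $\Nc\le\Nd$ and $\Nr\le\Nd$.

Replacing $f$ by $f(z+\cdot)/r$ translates $x^*$ by $-z$ and divides $K$ and $\varepsilon$ by $r$. Hence, \emph{until Theorem \ref{thm:main}, we take $z=0$ and $r=1$}. Put $F=f+\frac12\|\cdot\|^2$ and $B=B_K(0)$, and for $0<s\le K$ put
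$$L=\log\frac{2K}{s},\qquad M_K=\min\left\{n,\frac{K^2}{s^2}\right\},\qquad M_\varepsilon=\min\left\{n,\frac{\varepsilon^2}{s^2}\right\}.$$
Since $-x^*\in\partial f(x^*)$, we have $x^*\in B$ and
\begin{equation}\label{eq:growth}
F(x)-F(x^*)\ge\tfrac12\|x-x^*\|^2\quad\text{for all }x.
\end{equation}

\begin{lem}\label{lem:basic}
If $\|y-x\|\le\rho$ and $v\in\partial f(y)$, then
$$(v+x)^\top(x-x^*)\ge F(x)-F(x^*)+\tfrac12\|x-x^*\|^2-2K\rho .$$
\end{lem}
\begin{proof}
We have $f(x^*)\ge f(y)+v^\top(x^*-y)\ge f(x)+v^\top(x^*-x)-2K\rho$. Add the identity $\frac12\|x^*\|^2=\frac12\|x\|^2+x^\top(x^*-x)+\frac12\|x-x^*\|^2$.
\end{proof}

\begin{lem}\label{lem:support}
Let $f(x)=\max_{i\le m}p_i^\top x$, and let $p$ be the point of least norm in the convex hull of the $p_i$. Then $x^*=-p$, this point depends continuously on $(p_1,\dots,p_m)$, and $\|q-p\|^2\le\|q\|^2-\|p\|^2$ for all $q$ in the hull.
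\end{lem}
\begin{proof}
Every $q$ in the hull satisfies $q^\top p\ge\|p\|^2$. This gives the last claim, and also $f(-p)\le-\|p\|^2$. As $f(x)\ge p^\top x$ for all $x$, we get $p\in\partial f(-p)$, so $x^*=-p$. Continuity follows from the uniqueness of $p$ and the compactness of the simplex of weights.
\end{proof}

\subsection{Standard Inequalities}

We use four published results.
\begin{itemize}
\item[(F1)] \cite{Grun} A halfspace whose boundary passes through the centroid of a convex body contains a fraction between $1/e$ and $1-1/e$ of its volume.
\item[(F2)] (Bernstein's inequality for products of sub-Gaussian variables \cite[Sections 2.6--2.8]{Versh}.) There is an absolute constant $c_0>0$ such that, for independent $u_j$ uniform on $\{-1,1\}^n$, vectors $p,q$ of norm at most one, and $t>0$,
$$\PP\left(\Big|\frac1b\sum_{j=1}^b(p^\top u_j)(q^\top u_j)-p^\top q\Big|>t\right)\le2e^{-c_0b\min\{t,t^2\}}.$$
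\item[(F3)] \cite{Tal} If $\mu$ is $\gamma_d$ conditioned on a Borel set $S$ of positive measure, then $\Lambda(\mu)\le2\log(1/\gamma_d(S))$.
\item[(F4)] \cite[Theorem II.13]{DS} Let $0<\delta<1$ and $m\le\delta^2d/16$. With probability at least $1-2e^{-\delta^2d/8}$, all $m$ singular values of an $m\times d$ matrix of independent standard normal entries lie strictly between $(1-\delta)\sqrt d$ and $(1+\delta)\sqrt d$.
\end{itemize}

\section{Correcting Subgradients with Function Values}\label{sec:method}

\subsection{The randomized tilt-correct step}

Suppose that the linearization with slope $\tilde g(y)$ at $y$ exceeds $f$ by $E$ at another point $y'$. The smallest change of slope that removes the discrepancy subtracts $E(y'-y)/\|y'-y\|^2$. In \cite{HP} this is done when $E>0$, with $y'$ the prox-centre. We take $y'$ in a random direction from $y$, correct for either sign of $E$, and multiply the correction by $n$. On average, this cancels the oracle error in all directions.

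Given $x\in\R^n$, $0<\rho\le K/2$ and an integer $b\ge1$, the procedure $\Tilt(x,\rho,b)$ is as follows. Set $h=\rho^3/(2K^2n^4)$. Draw $y$ uniformly from the cube $x+[-\rho/\sqrt n,\rho/\sqrt n]^n$, and independently draw $u_1,\dots,u_b$ uniformly from $\{-1,1\}^n$. Return
$$g=\tilde g(y)-\frac1{bh}\sum_{j=1}^bE_ju_j,\qquad\text{where }E_j=f(y)+h\,\tilde g(y)^\top u_j-f(y+hu_j).$$
This takes $b+1$ calls. Note that $\|y-x\|\le\rho$.

\begin{lem}\label{lem:tilt}
Almost surely, $v=\nabla f(y)$ exists, $\Delta=v-\tilde g(y)$ has norm at most $\varepsilon$, and $\|g\|\le4nK$. Moreover $g=v+\xi+\zeta$, where
$$\xi=\frac1b\sum_{j=1}^b(u_ju_j^\top-I)\Delta,\qquad\E[\xi\mid y]=0,\qquad\E\|\xi\|^2\le\frac{n\varepsilon^2}b,\qquad\E\|\zeta\|^2\le\rho^2.$$
\end{lem}
\begin{proof}
A convex function is differentiable almost everywhere, so $f$ is almost surely differentiable at $y$ and at each $y+hu_j$. Then $\|\Delta\|\le\varepsilon$ by \eqref{eq:oracle}. Put
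$$R_j=\frac{f(y+hu_j)-f(y)}h-v^\top u_j .$$
Since $-E_j/h=R_j+\Delta^\top u_j$, the decomposition holds with $\zeta=\frac1b\sum_jR_ju_j$. Given $y$, the terms $(u_ju_j^\top-I)\Delta$ are independent, with mean zero and mean squared norm $(n-1)\|\Delta\|^2$. This proves the claims on $\xi$.

By convexity,
$$0\le R_j\le(\nabla f(y+hu_j)-\nabla f(y))^\top u_j\le2K\sqrt n.$$
Fix $u_j$. The cube and its translate by $hu_j$ share a fraction at least $1-n^{3/2}h/(2\rho)$ of their volume, and $|\nabla f(\cdot)^\top u_j|\le K\sqrt n$. Averaging the middle inequality over $y$ therefore gives $\E R_j\le Kn^2h/\rho$. Hence
$$\E\|\zeta\|^2\le n\,\E R_1^2\le2K^2n^{7/2}h/\rho\le\rho^2.$$
Finally, $\|g\|\le\|v\|+\|\xi\|+\|\zeta\|\le K+n\varepsilon+2nK\le4nK$.
\end{proof}

\subsection{A deterministic substitute}

Our deterministic upper bound below the radius $\varepsilon$ ignores $\tilde g$. It finds the coordinates of a subgradient one at a time, on a nested sequence of balls.

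Given $x$, $\rho>0$ and $0<\eta\le K$, the procedure $\Tri(x,\rho,\eta)$ is as follows. Put $\omega=\eta/\sqrt n$, $\kappa=K/\sqrt n$, $y^0=x$ and $\rho^{(0)}=\rho$. Call $\arctan(l_+/\kappa)-\arctan(l_-/\kappa)$ the \emph{weight} of an interval $[l_-,l_+]$. For $i=1,\dots,n$, do the following.
\begin{itemize}
\item[(i)] Set $\varphi(t)=f(y^{i-1}+te_i)$, $J=[-\rho^{(i-1)},\rho^{(i-1)}]$, and the bracket $[l_-,l_+]=[-K,K]$.
\item[(ii)] While $l_+-l_->\omega$, compute the secant slope $l$ of $\varphi$ across the middle third of $J$. If $[l_-,l]$ has smaller weight than $[l,l_+]$, replace $J$ by its left third and $l_+$ by $l$. Otherwise replace $J$ by its right third and $l_-$ by $l$.
\item[(iii)] Write the final $J$ as $[t-a,t+a]$. Set $y^i=y^{i-1}+te_i$, $\rho^{(i)}=a\omega/(4K)$ and $g^{(i)}=(l_-+l_+)/2$.
\end{itemize}
Return $g=(g^{(1)},\dots,g^{(n)})$.

\begin{lem}\label{lem:tri}
The procedure makes at most $2n\log_2(70K/\eta)$ calls, all in $B_\rho(x)$. The point $y^n$ lies in $B_\rho(x)$, and $\|g-v\|\le\eta$ for every $v\in\partial f(y^n)$.
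\end{lem}
\begin{proof}
By convexity, the loop preserves the property that all secant slopes of $\varphi$ on $J$ lie in the bracket. The weight of the bracket starts below $\pi$ and is at least halved by each pass, so the loop ends. Since $\rho^{(i)}\le a$, the balls $B_{\rho^{(i)}}(y^i)$ are nested. In particular, all of them contain $y^n$.

Let $v\in\partial f(y^n)$. With $a$ and $l_\pm$ the final values in stage $i$,
$$av_i\le f(y^n+ae_i)-f(y^n)\le f(y^i+ae_i)-f(y^i)+2K\rho^{(i)}\le a(l_++\omega/2).$$
Using $-e_i$ in the same way gives $v_i\ge l_--\omega/2$. Thus $|g^{(i)}-v_i|\le\omega$, and $\|g-v\|\le\eta$.

Suppose that stage $i$ has $j_i\ge1$ passes. The bracket before the last pass is longer than $\omega$, and it contains the final bracket, so its distance from $v_i$ is at most $\omega/2$. As $\omega\le\kappa$, it contains an interval of length $\omega$ on which $|l|\le|v_i|+2\kappa$. On that interval the derivative of $\arctan(l/\kappa)$ is at least $\kappa/(9\kappa^2+2v_i^2)$. The weight of this bracket is at most $\pi2^{1-j_i}$, so
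$$2^{j_i}\le2\pi\frac K\eta\left(9+\frac{2v_i^2}{\kappa^2}\right).$$
This also holds if $j_i=0$. The average of $v_i^2/\kappa^2$ over $i$ is at most one, so concavity of the logarithm gives $\sum_ij_i\le n\log_2(22\pi K/\eta)$. Each pass makes two calls.
\end{proof}

\subsection{The algorithm}

The algorithm has an \emph{aggregate} variant, which stores a single vector, and a \emph{centroid} variant, which keeps every cut.

\medskip\noindent\textbf{Algorithm:}
\begin{itemize}
\item[]\textbf{Step 0:} \emph{Initialization.} Choose a variant, a rule for Step 1, radii $\rho_k$ and an iteration count $N$. Set $k=1$, $x_1=0$ and $S_1=B$.
\item[]\textbf{Step 1:} \emph{Linearization.} According to the chosen rule, let $g_k$ be $\tilde g(x_k)$ (the \emph{raw} rule), $\Tilt(x_k,\rho_k,b)$ with fresh random draws, or $\Tri(x_k,\rho_k,\eta)$.
\item[]\textbf{Step 2:} \emph{Update.} In the aggregate variant, set
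$$x_{k+1}=P_B\big(x_k-\alpha_k(g_k+x_k)\big),\qquad\alpha_k=\frac2{k+1}.$$
In the centroid variant, evaluate $F(x_k)$ and let $x_{k+1}$ be the centroid of
$$S_{k+1}=\{x\in S_k:(g_k+x_k)^\top(x-x_k)\le0\}.$$
\item[]\textbf{Step 3:} \emph{Stop or Loop.} If $k<N$, increase $k$ by one and return to Step 1. Otherwise output $\hat x$, which is $x_{N+1}$ in the aggregate variant, and a point of $x_1,\dots,x_N$ with least value of $F$ in the centroid variant.
\end{itemize}

In the aggregate variant we always take $\rho_k=K/(k+1)$. In the centroid variant we take a constant radius $\rho\le K/2$.

\begin{rem}
All calls lie in $B_{2K}(0)$. For the upper bounds it is therefore enough that $f$ be $K$-Lipschitz on a larger concentric ball $U$, as in \cite[Section 2.2]{HP}. Indeed, $\inf_{y\in U}\{f(y)+K\|\cdot-y\|\}$ is convex and globally $K$-Lipschitz, agrees with $f$ on $U$, and has the same proximal point.
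\end{rem}

\subsection{Relation to other methods and lower bounds}\label{ssec:history}

The ingredients of the algorithm have precedents. Over-relaxing a projection to obtain an unbiased gradient estimate is the device behind SEGA \cite{SEGA}. Ryabchenko, Qian and Mou \cite{RQM} use an approximate gradient as a control variate in a finite-difference estimator of the same form as $\Tilt$. Sampling in a small cube to make finite differences of a nonsmooth convex function reliable comes from Lee, Sidford and Vempala \cite{LSV}. The nested scales in $\Tri$ follow the idea of lexicographic differentiation \cite{Nest}, and the steps $2/(k+1)$ are those of \cite{LSB}.

The centroid variant is the classical centre-of-gravity method (see \cite{NY}). Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} observed that a stochastic cutting-plane method needs its gradients to be accurate only in the direction of the minimizer. Lemma \ref{lem:cog} is a strongly convex version of their observation.

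For minimization on the unit ball to objective accuracy $\epsilon$ from values alone, Protasov \cite{Prot} uses $O(n^2\log(n+1)\log(1/\epsilon))$ calls deterministically, and Shamir \cite{Shamir} uses $O(n/\epsilon^2)$ calls with randomization. Zhang, Zhang, Qi and Lin \cite{ZZQL} prove a randomized lower bound that matches the smaller of these up to logarithms. From them we take maxima of Gaussian linear functions, and the fact that revealing the active index keeps the posterior a product. Theorem \ref{thm:ranlower}(a) is the proximal counterpart of their theorem, sharpened to hold for every $\theta<1$.

Kerger \cite{Kerger} proves a deterministic value-only lower bound $\Omega(n^2/\log n)$ at accuracy a small multiple of $n^{-1/2}$. The form of the functions in Theorem \ref{thm:certlower} is his, as is the idea of moving all their slopes in a common direction. Our theorem allows the algorithm to see approximate subgradients, applies to randomized algorithms that never err, and holds at every scale right up to the radius $\varepsilon/r$. The new tool that makes this possible is the transport estimate of Lemma \ref{lem:key}, which gives both lower bounds.

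\section{Convergence}\label{sec:converge}

We analyze the two variants in turn, and then count calls.

\begin{lem}\label{lem:agg}
In the aggregate variant, suppose that $g_k=v_k+\xi_k+\zeta_k$, where $v_k\in\partial f(y_k)$, $\|y_k-x_k\|\le\rho_k$, and
$$\E[\xi_k\mid x_k]=0,\qquad\E\|\zeta_k\|^2\le\eta^2+\rho_k^2,\qquad\E\|g_k+x_k\|^2\le G^2.$$
Then $\E\|x_{N+1}-x^*\|^2\le\eta^2+(4G^2+9K^2)/(N+1)$.
\end{lem}
\begin{proof}
Let $D_k=\E\|x_k-x^*\|^2$. Lemma \ref{lem:basic} and \eqref{eq:growth} give $(v_k+x_k)^\top(x_k-x^*)\ge\|x_k-x^*\|^2-2K\rho_k$. Also $2\zeta_k^\top(x_k-x^*)\ge-\|\zeta_k\|^2-\|x_k-x^*\|^2$. Since $\rho_k=K\alpha_k/2\le K/2$, we obtain
$$2\,\E\big[(g_k+x_k)^\top(x_k-x^*)\big]\ge D_k-\eta^2-4K\rho_k-\rho_k^2\ge D_k-\eta^2-\tfrac94K^2\alpha_k.$$
The projection is nonexpansive and fixes $x^*$, so
\begin{equation}\label{eq:rec}
D_{k+1}-\eta^2\le(1-\alpha_k)(D_k-\eta^2)+\alpha_k^2\left(G^2+\tfrac94K^2\right).
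\end{equation}
Multiplying by $k(k+1)$ yields
$$k(k+1)(D_{k+1}-\eta^2)\le(k-1)k(D_k-\eta^2)+4G^2+9K^2.$$
Sum over $k=1,\dots,N$.
\end{proof}

This already removes the residual error.

\begin{thm}\label{thm:exact}
Run the aggregate variant without stopping, using $\Tilt$ with $b=1$. Then $x_k\to x^*$ almost surely, and
$$\E\|x_k-x^*\|^2\le\frac{59K^2+8n\varepsilon^2}{k}\quad\text{for all }k\ge1.$$
\end{thm}
\begin{proof}
The case $k=1$ is $\|x^*\|\le K$. By Lemma \ref{lem:tilt} and Minkowski's inequality,
$$\E\|g_k+x_k\|^2\le(2K+\sqrt n\,\varepsilon+\rho_k)^2\le\tfrac{25}2K^2+2n\varepsilon^2=:G^2.$$
Lemma \ref{lem:agg} with $\eta=0$ gives the rate. All these bounds, and hence \eqref{eq:rec}, also hold conditionally on the past. Thus $\|x_k-x^*\|^2+(G^2+\frac94K^2)\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by Fatou's lemma.
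\end{proof}

When $K^2$ is much larger than $n\varepsilon^2$, this rate is not the best possible. The centroid variant reduces the dependence on $K$ to a logarithmic one.

\begin{lem}\label{lem:cog}
In the centroid variant, suppose that $\|g_k+x_k\|\le G$, and let $v_k\in\partial f(y_k)$ with $\|y_k-x_k\|\le\rho$. Let $q_k=(x_k-x^*)/\|x_k-x^*\|$, or $q_k=0$ if $x_k=x^*$, and put $\eta_k=|q_k^\top(g_k-v_k)|$. Then
$$\|\hat x-x^*\|^2\le\max_{k\le N}\eta_k^2+4K\rho+4KGe^{-N/(3n)}.$$
\end{lem}
\begin{proof}
Put $t=e^{-N/(3n)}$. We claim that for some $k\le N$,
\begin{equation}\label{eq:cut}
(g_k+x_k)^\top(x_k-x^*)\le2tKG.
\end{equation}
This is clear if some $g_k+x_k$ vanishes. Otherwise (F1) gives $\vol S_{N+1}\le(1-1/e)^N\vol B<t^n\vol B$. Hence some point $w$ of $(1-t)x^*+tB\subseteq B$ is cut off, that is, $(g_k+x_k)^\top(w-x_k)>0$ for some $k$. Since $\|w-x^*\|\le2tK$, the claim follows.

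For this $k$, Lemma \ref{lem:basic} and \eqref{eq:cut} give
$$F(x_k)-F(x^*)\le2tKG+2K\rho+\eta_k\|x_k-x^*\|-\tfrac12\|x_k-x^*\|^2\le2tKG+2K\rho+\tfrac12\eta_k^2.$$
Now use $F(\hat x)\le F(x_k)$ and \eqref{eq:growth}.
\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that the following hold for all $n\ge1$ and $0<s\le K$.
\begin{itemize}
\item[a)] If $s>\varepsilon$ and $H=K^2/(s^2-\varepsilon^2)$, then $\Nd\le C\min\{H,n\log(2H)\}$.
\item[b)] $\Nd\le CnM_KL^2$.
\item[c)] If $s\le\varepsilon$, then $\Nr\le CnM_\varepsilon L^2$.
\end{itemize}
\end{thm}
\begin{proof}
a) Use the raw rule, for which $y_k=x_k$, $\xi_k=0$ and $G=3K$. Lemma \ref{lem:agg} bounds the squared error by $\varepsilon^2+45K^2/(N+1)$. Lemma \ref{lem:cog}, with $\rho=0$, bounds it by $\varepsilon^2+12K^2e^{-N/(3n)}$. Take $N=\lceil45H\rceil$ or $N=\lceil3n\log(12H)\rceil$, respectively.

b) Use $\Tri$ with $\eta=s/2$. Again $\xi_k=0$ and $G=3K$, and each iteration makes $O(nL)$ calls by Lemma \ref{lem:tri}. The aggregate variant succeeds with $N=\lceil60K^2/s^2\rceil$. The centroid variant succeeds with $\rho=s^2/(16K)$ and $N=\lceil3n\log(24K^2/s^2)\rceil$. Choose the cheaper one.

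c) If $n\le\varepsilon^2/s^2$, then $M_\varepsilon=M_K$ and (b) applies. So let $M_\varepsilon=\varepsilon^2/s^2$. If $n\ge K^2/\varepsilon^2$, Theorem \ref{thm:exact} gives $\Nr=O(nM_\varepsilon)$. In the remaining case $n<K^2/\varepsilon^2\le K^2/s^2$, so $\log n\le2L$. Use the centroid variant with $\Tilt$, for which $G=5nK$, and set
$$N=\lceil3n\log(80nK^2/s^2)\rceil=O(nL),\qquad\rho=\frac{s^2}{16KN},\qquad\ell=\log(2N)=O(L).$$
The last two terms in Lemma \ref{lem:cog} are then at most $s^2/4$ each.

Let $b\ge\ell$, and write $g_k=v_k+\xi_k+\zeta_k$ as in Lemma \ref{lem:tilt}. The vector $q_k$ and the oracle error at $y_k$ are determined before the directions $u_j$ of iteration $k$ are drawn. For $\lambda\ge\max\{1,1/c_0\}$, (F2) and a union bound therefore give
$$\PP\left(\max_{k\le N}|q_k^\top\xi_k|>\lambda\varepsilon\sqrt{\ell/b}\right)\le2Ne^{-c_0\lambda\ell}\le2^{1-c_0\lambda}.$$
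Integrating, $\E\max_k(q_k^\top\xi_k)^2\le C_1\varepsilon^2\ell/b$ for an absolute constant $C_1\ge1$. With $b=\lceil8C_1\ell\varepsilon^2/s^2\rceil$ we obtain
$$\E\max_{k\le N}\eta_k^2\le2C_1\varepsilon^2\ell/b+2N\rho^2\le s^2/2.$$
Thus $\E\|\hat x-x^*\|^2\le s^2$, after $N(b+2)=O(nM_\varepsilon L^2)$ calls.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\theta\in(0,1)$ is fixed, and $c>0$ and $n_0$ denote constants that depend only on $\theta$. The hard oracles satisfy \eqref{eq:oracle} with strict inequality, so they also meet the convention of \cite{HP}.

\subsection{What exact maxima reveal}

Consider the following game. A hidden $m\times d$ matrix $W$ has independent rows $w_1,\dots,w_m$ with law $\gamma_d$. A \emph{query} is a pair $(a,y)$, where $y\in\R^d$ and $a\in(\R\cup\{-\infty\})^m$ has at least one finite entry. The \emph{answer} is $(i,w_i^\top y)$, where $i$ is the least index that maximizes $a_i+w_i^\top y$. A \emph{strategy} makes $T$ queries, each a Borel function of the earlier answers, defined for all answer sequences. The list of answers is the \emph{transcript}.

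The next lemma shows that after far fewer than $md/\log(2m)$ queries, the posterior law of a typical row is within Wasserstein distance $o(\sqrt d)$ of its prior law.

\begin{lem}\label{lem:key}
For every strategy, the conditional law of $W$ given the transcript $\tau$ is a product $\mu_1^\tau\otimes\dots\otimes\mu_m^\tau$ over the rows, and
$$\E\sum_{i=1}^m\Lambda(\mu_i^\tau)\le6T\log(2m).$$
\end{lem}
\begin{proof}
\emph{The matrices that give a transcript.} A sequence $\tau=((i_t,\beta_t))_{t\le T}$ determines the queries $(a^t,y^t)$. Let $C_i(\tau)$ be the set of $w\in\R^d$ such that, for every $t$,
$$\begin{cases}
w^\top y^t=\beta_t&\text{if }i=i_t,\\
a^t_i+w^\top y^t<a^t_{i_t}+\beta_t&\text{if }i<i_t,\\
a^t_i+w^\top y^t\le a^t_{i_t}+\beta_t&\text{if }i>i_t.
\end{cases}$$
By induction on $t$, a matrix produces $\tau$ if and only if it lies in $C(\tau)=\prod_iC_i(\tau)$.

Let $\Pi_i$ be the orthogonal projector onto the span of $\{y^t:i_t=i\}$. When the equations in the first line are solvable, they determine $c_i=\Pi_iw$. Let $\nu_i^\tau$ be the law of $c_i+(I-\Pi_i)Z$ with $Z\sim\gamma_d$, and put
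$$\nu^\tau=\bigotimes_i\nu_i^\tau,\qquad p(\tau)=\prod_i\nu_i^\tau(C_i(\tau)),\qquad Q(\tau)=\sum_i\|c_i\|^2.$$

\emph{Forced runs.} Fix $\iota\in\{1,\dots,m\}^T$. Let $\tau^\iota$ be the transcript obtained when the $t$th query is answered by $(\iota_t,w_{\iota_t}^\top y^t)$, whether or not $\iota_t$ is the maximizing index. We claim that
\begin{equation}\label{eq:forced}
W\text{ has conditional law }\nu^{\tau^\iota}\text{ given }\tau^\iota,\qquad\text{and}\qquad\E e^{Q(\tau^\iota)/4}\le2^{T/2}.
\end{equation}
Argue by induction on the number of queries. The next vector $y$ is determined by the past. With $i$ the next index of $\iota$, the number revealed is $c_i^\top y+w_i^\top(I-\Pi_i)y$. If $(I-\Pi_i)y=0$, nothing changes. Otherwise this reveals one standard normal coordinate $X$ of $w_i$ in $\ker\Pi_i$. The remaining unrevealed coordinates stay independent and standard normal, and $Q$ increases by $X^2$. As $\E e^{X^2/4}=\sqrt2$, this proves \eqref{eq:forced}.

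\emph{The true run.} The true index sequence equals $\iota$ exactly when $W\in C(\tau^\iota)$, and in that case $\tau=\tau^\iota$. By \eqref{eq:forced}, every nonnegative Borel function $\Phi$ satisfies
\begin{equation}\label{eq:sum}
\E\,\Phi(\tau,W)=\sum_\iota\E\int_{C(\tau^\iota)}\Phi(\tau^\iota,V)\,\nu^{\tau^\iota}(dV).
\end{equation}
For functions of the transcript alone, this reads
\begin{equation}\label{eq:sum2}
\E\,\Phi(\tau)=\sum_\iota\E\big[p(\tau^\iota)\Phi(\tau^\iota)\big].
\end{equation}
Hence $p(\tau)>0$ almost surely. Comparing \eqref{eq:sum} with \eqref{eq:sum2} shows that the conditional law of $W$ is $\nu^\tau$ conditioned on $C(\tau)$. This is the product of the measures $\mu_i^\tau=\nu_i^\tau(\,\cdot\mid C_i(\tau))$.

There are $m^T$ sequences $\iota$, so \eqref{eq:sum2} and \eqref{eq:forced} give $\E[1/p(\tau)]\le m^T$ and $\E e^{Q(\tau)/4}\le m^T2^{T/2}$. By Jensen's inequality,
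\begin{equation}\label{eq:budgets}
\E\log\frac1{p(\tau)}\le T\log m,\qquad\E Q(\tau)\le4T\log m+2T\log2.
\end{equation}

\emph{The coupling.} Apply (F3) inside $\ker\Pi_i$ to couple the component of $\mu_i^\tau$ in that subspace with a standard Gaussian there. Complete this Gaussian by an independent one on the range of $\Pi_i$. This shows that
$$\Lambda(\mu_i^\tau)\le2\log\frac1{\nu_i^\tau(C_i(\tau))}+\|c_i\|^2+\rank\Pi_i.$$
The ranks sum to at most $T$. By \eqref{eq:budgets}, the expected sum over $i$ is at most $6T\log m+(1+2\log2)T\le6T\log(2m)$.
\end{proof}

\subsection{Randomized methods}

\begin{thm}\label{thm:ranlower}
Let $n\ge n_0$.
\begin{itemize}
\item[a)] If $s\le\theta\varepsilon$, then $\Nr\ge c\,nM_\varepsilon/\log(2M_\varepsilon)$.
\item[b)] If $s\le\theta K$, then $\Nr\ge c\,M_K/\log(2M_K)$.
\end{itemize}
\end{thm}
\begin{proof}
a) Set $d=n$ and
$$\delta=\frac{(1-\theta)^2}{64},\quad m=\min\left\{\left\lfloor\frac{\delta^2n}{16}\right\rfloor,\left\lfloor\frac{\theta^2\varepsilon^2}{s^2}\right\rfloor\right\},\quad\sigma=\frac\varepsilon{(1+\delta)\sqrt n},\quad R=\sqrt{\frac nm}.$$
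For large $n_0$ we have $m\ge1$ and $cM_\varepsilon\le m\le M_\varepsilon$. Take $f(y)=\sigma\max_iw_i^\top y$ and $\tilde g=0$. One call is simulated by one query $(0,y)$. Let $\mathcal G$ be the event in (F4). On $\mathcal G$ we have $\sigma\|w_i\|<\varepsilon\le K$ for all $i$, so the oracle is admissible.

Let $\bar w$ be the mean of the rows, and let $p$ be the point of least norm in their convex hull. By Lemma \ref{lem:support}, $x^*=-\sigma p$. Every vector of convex weights has norm at least $1/\sqrt m$, with equality for uniform weights. So on $\mathcal G$,
$$(1-\delta)R\le\|p\|\le\|\bar w\|\le(1+\delta)R,\qquad\|\bar w-p\|^2\le\|\bar w\|^2-\|p\|^2\le4\delta R^2.$$

Consider an algorithm that makes $T$ calls and has mean squared error at most $s^2$. Let $\hat w$ be the projection of $-\hat x/\sigma$ onto $B_{2R}(0)$. On $\mathcal G$ we have $\|\hat w-p\|\le\|\hat x-x^*\|/\sigma$, and $s/\sigma\le(1+\delta)\theta R$ by the choice of $m$. Since $\E\|\bar w\|^4\le3R^4$, the complement of $\mathcal G$ contributes at most $4R\,\PP(\mathcal G^c)^{1/4}$ to the $L^2$ norm of $\hat w-\bar w$. This is at most $\delta R$ for large $n_0$. Altogether,
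\begin{equation}\label{eq:estupper}
\big(\E\|\hat w-\bar w\|^2\big)^{1/2}\le(\theta+2\delta+2\sqrt\delta)R\le\frac{1+\theta}2R.
\end{equation}

Now condition on the seed and the transcript, which fixes $\hat w$. By Lemma \ref{lem:key} the rows are conditionally independent. Let $V_i$ be the trace of the covariance of $\mu_i^\tau$. Then $\E\|\hat w-\bar w\|^2\ge m^{-2}\sum_i\E V_i$. The triangle inequality in an optimal coupling gives $\sqrt n\le\sqrt{V_i}+\sqrt{\Lambda(\mu_i^\tau)}$. By Minkowski's inequality and Lemma \ref{lem:key},
$$\big(\E\|\hat w-\bar w\|^2\big)^{1/2}\ge\frac{\sqrt{mn}-\sqrt{6T\log(2m)}}m=R\left(1-\sqrt{\frac{6T\log(2m)}{mn}}\right).$$
Together with \eqref{eq:estupper}, this gives $T\ge(1-\theta)^2mn/(24\log(2m))$.

b) Replace $\varepsilon$ by $K$ in the definitions of $m$ and $\sigma$. Let the oracle return the exact subgradient $\sigma w_i$, where $i$ is the least active index. A call is now simulated by $n+1$ queries. The first finds $i$, and the others, with $a_j=-\infty$ for $j\ne i$, read the coordinates of $w_i$. The argument above then bounds $(n+1)\Nr$ from below.
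\end{proof}

\subsection{Deterministic and certified methods}

In the preceding proof the rows were independent, so their mean had length about $1/\sqrt m$ times that of a row. This limited $m$ to $\varepsilon^2/s^2$. An algorithm that never errs must also allow for the unlikely possibility that the unseen parts of all rows point the same way. We can then take $m$ of order $K^2/s^2$.

\begin{thm}\label{thm:certlower}
If $n\ge n_0$ and $s\le\theta\varepsilon$, then $\Nc\ge c\,nM_K/\log(2M_K)$.
\end{thm}
\begin{proof}
\emph{The oracles.} Put $\varepsilon_0=s/\sqrt\theta$, $A=\sqrt{1-\theta}\,K$ and $\delta=(1-\sqrt\theta)/3$. Then $\varepsilon_0\le\sqrt\theta\,\varepsilon$ and $A^2+\varepsilon_0^2\le K^2$. Set
$$m=\min\left\{\left\lfloor\frac n2\right\rfloor,\left\lceil\frac{A^2}{\varepsilon_0^2}\right\rceil\right\},\qquad d=n-m,\qquad\sigma=\frac{\varepsilon_0}{(1+\delta)\sqrt d}.$$
We have $cM_K\le m\le M_K$ and $d\ge n/2$. For $(u,y)\in\R^m\times\R^d$, define
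$$f_W(u,y)=\max_{i\le m}\{Au_i+\sigma w_i^\top y\},\qquad\tilde g_W(u,y)=(Ae_i,0),$$
where $i$ in the second formula is the least active index. One call is simulated by the query $(Au/\sigma,y)$. The oracle is admissible for every $W$ in the open set
$$\mathcal A=\{W:\|w_i\|<(1+\delta)\sqrt d\ \text{ for all }i\}.$$
By (F4) for a single row, we may choose $n_0$ so that
\begin{equation}\label{eq:shell}
m\,\gamma_d\left\{w:\big|\|w\|-\sqrt d\big|\ge\delta\sqrt d\right\}\le\frac1{40}.
\end{equation}

Let $W\in\mathcal A$. By Lemma \ref{lem:support}, the proximal point is $x^*(W)=-(A\lambda,\sigma W^\top\lambda)$, where the vector $\lambda$ of convex weights minimizes the norm of this point. Comparison with uniform weights gives $A^2\|\lambda\|^2\le A^2/m+\varepsilon_0^2$. If $m\ge2$, then $A^2/\varepsilon_0^2>m-1\ge m/2$, so $\|\lambda\|^2\le3/m$. This also holds for $m=1$. By the Cauchy--Schwarz inequality,
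\begin{equation}\label{eq:stable}
\|W^\top\lambda-q\|^2\le\frac3m\sum_{i=1}^m\|w_i-q\|^2\quad\text{for all }q\in\R^d.
\end{equation}

\emph{Choice of a transcript.} Take an algorithm that, on every admissible oracle, is correct with probability one and makes at most $N$ calls on average. Let $T=\lfloor2N\rfloor$, and run it for at most $T$ calls with Gaussian $W$, padding with dummy queries if it stops early. By Markov's inequality and \eqref{eq:shell}, it stops within $T$ calls with probability at least $\frac12\cdot\frac{39}{40}$. By Fubini's theorem, we can fix a seed for which this probability exceeds $1/4$ and the algorithm is correct for almost every $W\in\mathcal A$.

Apply Lemma \ref{lem:key} to the resulting strategy. By that lemma, \eqref{eq:shell} and Markov's inequality, each of the conditions
\begin{equation}\label{eq:good}
\Gamma:=\sum_i\Lambda(\mu_i^\tau)\le48T\log(2m),\qquad\sum_i\mu_i^\tau\{w:\|w\|\ge(1+\delta)\sqrt d\}\le\frac15
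\end{equation}
fails with probability at most $1/8$. Hence there is a transcript $\tau$ such that \eqref{eq:good} holds, the algorithm has stopped, and its output $\hat x$ is correct for $(\bigotimes_i\mu_i^\tau)$-almost every $W\in\mathcal A$. Fix this transcript. The set $\mathcal A$ is open, $x^*(W)$ is continuous, and the support of a product measure is the product of the supports. Therefore
\begin{equation}\label{eq:all}
\|\hat x-x^*(W)\|\le s\quad\text{for \emph{every} }W\in\mathcal A\cap\prod_i\supp\mu_i^\tau.
\end{equation}

\emph{Aligning the rows.} Draw a single vector $Z\sim\gamma_d$. Given $Z$, draw $w_i^+$ and $w_i^-$ for each $i$ so that $(w_i^+,Z)$ and $(w_i^-,-Z)$ are optimal couplings of $\mu_i^\tau$ and $\gamma_d$. Let $W^\pm$ have rows $w_i^\pm$. These rows are dependent, but $w_i^\pm$ has law $\mu_i^\tau$, so both matrices lie in $\prod_i\supp\mu_i^\tau$ almost surely.

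By \eqref{eq:good}, each matrix lies outside $\mathcal A$ with probability at most $1/5$. Each of the sums $\sum_i\|w_i^+-Z\|^2$ and $\sum_i\|w_i^-+Z\|^2$ has mean $\Gamma$, and so exceeds $4\Gamma$ with probability at most $1/4$. By \eqref{eq:shell}, $\|Z\|\le(1-\delta)\sqrt d$ with probability at most $1/40$. These five probabilities sum to less than one, so some outcome avoids all five events.

For that outcome, apply \eqref{eq:all} to $W^\pm$, and apply \eqref{eq:stable} with $q=\pm Z$ to the last $d$ coordinates of the proximal points. This gives
$$2s\ge\|x^*(W^+)-x^*(W^-)\|>2\sigma\left((1-\delta)\sqrt d-\sqrt{12\Gamma/m}\right).$$
If $12\Gamma\le\delta^2md$, the right-hand side is at least
$$2\varepsilon_0\frac{1-2\delta}{1+\delta}\ge2\varepsilon_0(1-3\delta)=2s,$$
which is impossible. So $\delta^2md<12\Gamma\le1152\,N\log(2m)$, and the theorem follows.
\end{proof}

\subsection{The main theorem}

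We now combine the bounds and restore the prox-centre and prox-parameter.

\begin{thm}\label{thm:main}
For every $\theta\in(0,1)$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $z\in\R^n$, $r>0$, $0<\varepsilon\le K$ and $0<rs\le\theta K$, and put
$$L=\log\frac{2K}{rs},\qquad M_K=\min\left\{n,\frac{K^2}{r^2s^2}\right\},\qquad M_\varepsilon=\min\left\{n,\frac{\varepsilon^2}{r^2s^2}\right\}.$$
\begin{itemize}
\item[a)] If $rs\ge\varepsilon/\theta$, then $cM_K/L\le\Nr\le\Nd\le CM_KL$.
\item[b)] If $rs\le\theta\varepsilon$, then
$$\frac{c\,nM_\varepsilon}L\le\Nr\le CnM_\varepsilon L^2\qquad\text{and}\qquad\frac{c\,nM_K}L\le\Nc\le\Nd\le CnM_KL^2.$$
\end{itemize}
\end{thm}
\begin{proof}
Normalize to $z=0$ and $r=1$. The upper bounds are Theorem \ref{thm:upper}, where in case (a) we have $H\le K^2/((1-\theta^2)s^2)$. The lower bounds are Theorems \ref{thm:ranlower} and \ref{thm:certlower}, since $\log(2M_\varepsilon)\le\log(2M_K)\le2L$.
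\end{proof}

\begin{cor}
\begin{itemize}
\item[a)] Fix $K,\varepsilon,r,s$ and let $n\to\infty$. All three costs stay bounded if $s>\varepsilon/r$, and all three are $\Theta(n)$ if $s<\varepsilon/r$.
\item[b)] Let $n\ge4$, $K=r=1$, $\varepsilon=2/\sqrt n$ and $s=1/\sqrt n$. Then $\Nr\le182n$, whereas $\Nd\ge\Nc=\Omega(n^2/\log n)$.
\end{itemize}
\end{cor}
\begin{proof}
For (a), if $s\ge K/r$, output $z$. If $\varepsilon/r<s<K/r$, use Theorem \ref{thm:upper}(a). If $s<\varepsilon/r$, use Theorem \ref{thm:main}(b) with $\theta=rs/\varepsilon$. For (b), use Theorem \ref{thm:exact} with $k=91n$ and Theorem \ref{thm:certlower} with $\theta=1/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The radius $\varepsilon/r$ in the theorem of Hare and Planiden is the exact limit of dimension-free computation, but their oracle permits arbitrarily high accuracy. Below that radius, the approximate subgradients let a randomized method replace $K$ by $\varepsilon$ in the cost. For a method that must guarantee its output, they save at most logarithmic factors in the worst case.

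Three matters are left open. Our upper and lower bounds differ by a factor of up to $L^3$. The constants deteriorate as $\theta\to1$, so the cost is not determined when $rs/\varepsilon$ tends to one. Finally, the results count oracle calls in exact arithmetic. The method of Theorem \ref{thm:exact} needs only $O(n)$ operations per iteration, but exact centroids are expensive and $\Tri$ uses exponentially small steps. We have not tested the methods numerically or analyzed the effect of rounding errors in the function values.

\end{document}
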